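# The Cost of Concurrent Stochastic Actions in Lifted Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted planners for relational factored MDPs replace $n$ indistinguishable objects by histograms and enumerate how many objects receive each of $m$ local actions. The runtime of the planner Foreplan has been analysed in terms of the number $c$ and the size $w$ of the groups of state variables that are counted together. We show that, when effects are stochastic, the actions are a further and unavoidable source of cost. We study unary models with independent effects and bounded rewards that are arbitrary functions of the counts.

For exact planning with $w=1$ and fixed dynamics, the exponent of $n$ must grow linearly in $m$ under the Exponential Time Hypothesis (ETH), already for $c=12$. Under Strong ETH, it is at least $(1-\delta)m$ for large $m$ and a constant $c$ that depends on $\delta$.

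For additive error $1/n$, a fixed discount factor, fixed $c\ge6$ and $w\ge2$, and unrestricted $m$, we determine the complexity under ETH. Up to a polynomial in the input length, it is
$$n^{\Theta_w\left(c\,(\log n/\log\log n)^w\right)}.$$
The lower bound also holds for $w=1$, where our upper bound is $n^{O(c\log n)}$.

## 1 Introduction

If each of $n$ objects can receive one of $m$ local actions, a Markov decision process (MDP) has $m^n$ concurrent actions. For indistinguishable objects, Marwitz, Braun, Möller and Gehrke [1] reduce this number by counting. Their planner Foreplan stores one histogram for each clique of a *relational cost graph* on the state variables, and an action only says how many objects receive each treatment. They bound the runtime in terms of the number $c$ and the size $w$ of these cliques, arguing that the action space is no larger than the state space.

For deterministic effects, no more actions than states are needed, because actions that produce the same next counts are interchangeable. A stochastic action, however, selects a *distribution* over counts, and there can be far more distributions than counts.

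Consider a mayor who assigns one of $m$ treatments to every citizen. Under treatment $j$, a citizen passes each of two independent health checks with probability $p_j$. The next state consists of two numbers, the counts $X$ and $X'$ of passed checks. Suppose that the reward is $-(X-t)(X'-t)$ and that $a_j$ citizens receive treatment $j$. The expected reward is then $-(\sum_j a_jp_j-t)^2$. Thus, the mayor faces a subset-sum equation in $m$ unknowns, although the state has only two dimensions. We ask how much of Foreplan's enumeration of actions a planner can avoid.

**Contribution.** Our results concern unary models with independent effects and rewards in $[-1,1]$ given as tables over the counts (Definition 1).

First, exact planning can avoid almost none of the enumeration (Theorem 5). We fix simple dynamics with $w=1$ and vary only $n$ and the reward. Enumeration visits $O(n^{m-1})$ actions. Under ETH, time $n^{\Omega(m)}$ is necessary for $c=12$. Under Strong ETH, time $n^{(1-\delta)m}$ is necessary for a constant $c=c(\delta)$ and all large $m$. Foreplan is polynomial in $n$ for each fixed $m$, but under ETH no exact planner has a degree bounded in terms of $c$ and $w$ alone.

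Second, as our main result, we show that allowing error $1/n$ does not restore polynomial time (Theorem 7). For fixed $c\ge6$, $w\ge1$ and discount factor, ETH implies a lower bound of $n^{\Omega_w(c(\log n/\log\log n)^w)}$. The hard models have only $O(\log\log n)$ Boolean action variables. For planners that prune actions without looking at the reward, the same bound on the number of retained actions is unconditional (Corollary 8).

Last, we give a planner that matches this bound for every $w\ge2$ and arbitrary $m$ (Theorem 11). For $w=1$, a factor $\log\log n$ remains between the two exponents.

**Related Work.** Littman [2] shows that planning in propositional factored MDPs is EXP-complete. Guestrin et al. [3] approximate the value function by basis functions, and Mausam and Weld [4] prune and sample concurrent actions. Karabulut and Braun [5] count the policies of indistinguishable agents in decentralised models. Gimbert, Mascle and Totzke [6] study populations of every size in which all members receive the same action. In our hard models, the lifted state space has polynomial size and the objects move independently, so all of the difficulty lies in choosing one action.

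The closest earlier work concerns sums of independent random vectors. Daskalakis and Papadimitriou [7] cover sums of Bernoulli variables by matching moments. Diakonikolas, Kane and Stewart [8] and Daskalakis et al. [9] treat variables with $k$ outcomes. For fixed $k\ge3$, the dependence of the cover size on the accuracy $\varepsilon$ is $(1/\varepsilon)^{\Theta((\log(1/\varepsilon)/\log\log(1/\varepsilon))^{k-1})}$ [8].

Our planner adapts the Fourier and dynamic-programming method of [8]. Applied directly to a clique, their result gives the power $2^w-1$, which we reduce to $w$ by using independence. Our Lemma 6 and Corollary 8 are related to their cover lower bound, which also perturbs a grid of parameters. A large cover, however, does not imply that optimisation is hard, since an algorithm can inspect the objective. We prove a matching bound on computation time, and we know of no earlier bound of this kind for optimising over such sums.

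Hardness at exponentially small error is known for equilibria of anonymous games [10], and subset sum with moment constraints is studied in [11]. We borrow the collision statistic for $\ell_2$ distance from distribution testing [12], an encoding by blocks of fixed sum from [13], and the ring gadget for three-dimensional matching from [14].

**Structure.** Section 2 defines the models and the planning problem. Section 3 treats exact planning, and Section 4 proves the lower bound for approximate planning. Section 5 presents the planner. The appendix contains the full proofs of two technical lemmas.

## 2 Preliminaries

We first describe the relational factored MDPs (rfMDPs) that we consider. We then state the planning problem and the complexity hypotheses. Logarithms in runtime bounds have base two, and constants in $O_w$, $\Omega_w$ and $\Theta_w$ depend only on $w$.

### 2.1 Unary Relational Factored MDPs

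A parameterized random variable (PRV) $B(M)$ stands for one Boolean variable per object. The joint value of $\log m$ Boolean action PRVs on an object is its *local action*.

**Definition 1 (Unary rfMDP).** There are $n$ objects, $m$ local actions, and PRVs $B_{i,t}(M)$ for $i\in[c]$ and $t\in[w]$. The PRVs with the same index $i$ form *clique* $i$.

- A *state* is a tuple $s=(h_1,\dots,h_c,e)$. The histogram $h_i$ counts the objects with each value in $\{0,1\}^w$ on clique $i$. The component $e$ lies in a finite set $E$ and describes the uncontrolled part of the model.
- A *concurrent action* specifies, for each bucket $\sigma$ of $h_1$, how many of its objects receive each local action.
- If an object in bucket $\sigma$ receives local action $j$, its next value of $B_{i,t}$ is true with probability $p_{i,t}(s,\sigma,j)$. The next $e$ has a distribution that depends only on $s$. All these draws are independent.
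- The reward is $R(s)\in[-1,1]$, and the discount factor is $\gamma\in(0,1)$.

Probabilities and rewards are given as tables of rationals. We write $N$ for the length of the input.

The distribution of the next state depends only on the counts, so this representation is exact. There are at most $(n+1)^{c2^w}|E|$ states.

**Example 2.** In the epidemic model of [1], $Travel(M)$ is the only controlled clique, and $Restrict(M)$ gives $m=2$. The number of sick persons and the variable $Epidemic$ form $e$.

For $c=w=1$, as in this example, many local actions do no harm. The expected next value is affine in each object's probability. Hence only the smallest and the largest probability are needed in each bucket, which leaves at most $(n+1)^2$ actions.

Rewards that depend on counts can be expressed by the means used in [1]. Add one propositional variable $Z$ whose next value, like that of $Epidemic$, depends on the counts. Let it be true with probability $(1+R(s))/2$, and use the local reward $2Z-1$. This delays all rewards by one step and multiplies all value gaps by $\gamma$, which does not affect our lower bounds.

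### 2.2 Planning Problems and Hypotheses

Let $V^*$ and $Q^*$ be the optimal state and state-action values.

**Definition 3 ($\varepsilon$-Planning).** Given a model and a state $s$, output either a number within $\varepsilon$ of $V^*(s)$ or an action $a$ with $Q^*(s,a)\ge V^*(s)-\varepsilon$. *Exact planning* is the case $\varepsilon=0$.

Our lower bounds hold for both kinds of output. Our planner provides both, for all states.

We call a model *memoryless* if $|E|=1$ and $p_{i,t}$ depends only on $j$. An action is then a vector $a\in\mathbb N^m$ with sum $n$. Let $\bar R(a)$ be the expected reward of the next state, which is computable in time $N^{O(1)}$ by convolution. The Bellman equation gives
$$Q^*(s,a)=R(s)+\gamma\bar R(a)+\frac{\gamma^2}{1-\gamma}\max_{a'}\bar R(a'),\qquad V^*(s)=R(s)+\frac{\gamma}{1-\gamma}\max_{a'}\bar R(a').\tag{1}$$
All our hard models are memoryless.

Let $s_k$ be the infimum of all $s$ such that $k$-SAT with $\nu$ variables can be solved in time $O(2^{s\nu})$. ETH states that $s_3>0$, and Strong ETH (SETH) states that $s_k\to1$ [15]. Under ETH, there is also a constant $s'>0$ such that 3-SAT with $\mu$ clauses cannot be solved in time $O(2^{s'\mu})$ [16].

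## 3 Exact Planning: A Lower Bound for Fixed Dynamics

In this section, we use the *dose model* $\mathcal D_{c,m}$. It is the memoryless model with $w=1$ in which local action $j\in[m]$ makes each of the $c$ PRVs true with probability $p_j=j/(m+1)$. Only $n$ and $R$ vary. Enumeration solves it in time $\binom{n+m-1}{m-1}N^{O(1)}$.

We first show that a reward can test individual entries of the action. A *threshold clause* of width $k$ is a condition
$$(a_{j_1}>\theta_1)\vee\dots\vee(a_{j_k}>\theta_k),\qquad \theta_1,\dots,\theta_k\in\{0,\dots,n\}.$$

**Lemma 4.** Fix $c$ and $m$. Given a set $\mathcal F$ of threshold clauses of width at most $c/2$, one can compute a reward for $\mathcal D_{c,m}$ such that $\bar R(a)\le0$ for all $a$, with equality exactly when $a$ satisfies $\mathcal F$. The time is $|\mathcal F|^{O(1)}n^{O(c)}$, with exponents independent of $m$.

*Proof.* Under action $a$, the next counts $X_1,\dots,X_c$ are independent. Each has the generating function
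$$\Phi_a(z)=\prod_{j=1}^m(1-p_j+p_jz)^{a_j}.$$
The numbers $z_j=1-1/p_j$ are distinct, so $z_j$ is a root of $\Phi_a$ of multiplicity exactly $a_j$.

Put $f_{j,r}(x)=\binom xr z_j^{x-r}$. Then $\mathbb E f_{j,r}(X_1)=\Phi_a^{(r)}(z_j)/r!$. For $T_{j,\theta}(x,x')=\sum_{r=0}^{\theta}f_{j,r}(x)f_{j,r}(x')$, we obtain
$$\mathbb E\,T_{j,\theta}(X_1,X_2)=\sum_{r=0}^{\theta}\left(\frac{\Phi_a^{(r)}(z_j)}{r!}\right)^2.$$
This number is zero if $a_j>\theta$ and positive otherwise.

Give a clause of width $k$ the penalty $\prod_{t=1}^kT_{j_t,\theta_t}(X_{2t-1},X_{2t})$. By independence, its expectation is zero if the clause holds and positive otherwise. Let $R$ be the negative sum of the penalties, scaled into $[-1,1]$. The table has $(n+1)^c$ entries, each of polynomial bit length. ∎

Threshold clauses are monotone. The fixed number of objects lets us express arbitrary clauses with them.

**Theorem 5.** Fix a rational $\gamma\in(0,1)$.

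(a) Under ETH, there is $\kappa>0$ such that, for all sufficiently large $m$, exact planning in $\mathcal D_{12,m}$ cannot be solved in time $O(n^{\kappa m})$.

(b) Under SETH, for every $\delta\in(0,1)$ there is $c$ such that, for all sufficiently large $m$, exact planning in $\mathcal D_{c,m}$ cannot be solved in time $O(n^{(1-\delta)m})$.

Both statements hold for inputs of length $O(n^C)$, where $C$ does not depend on $m$.

*Proof.* Fix $k\ge3$ and $b\ge2$, and put $c=2kb$. Take a $k$-CNF formula with $\nu$ variables and no repeated clauses. Form $g=\lfloor m/b\rfloor$ disjoint blocks of $b$ local actions, and assign at most $\beta=\lceil\nu/g\rceil$ variables to each block. Set
$$J=(b-1)\lceil2^{\beta/(b-1)}\rceil,\qquad n=gJ=O\big(2^{\nu/(g(b-1))}\big).$$
At least $2^\beta$ vectors in $\mathbb N^b$ have sum $J$. For each block, choose distinct such vectors as *codewords* for the assignments to its variables.

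To *forbid* a vector $\theta$ on a set of local actions means to add the threshold clause stating that $a\le\theta$ does not hold coordinatewise on that set. We forbid the following vectors:

1. on each block, every vector with sum at most $J$ that is not a codeword;
2. for each clause of the formula, every combination of codewords of the at most $k$ blocks involved that falsifies it.

The first family forces each block to have sum at least $J$. Since $n=gJ$, each block then has sum exactly $J$. Between vectors of equal sum, $a\le\theta$ means $a=\theta$. Therefore, the threshold clauses hold exactly when all blocks are codewords that together encode a satisfying assignment.

There are $n^{O(kb)}$ threshold clauses, each of width at most $kb$. By Lemma 4 and (1), either output of an exact planner decides the formula. All work outside the planner takes time $O(n^C)$ with $C=C(k,b)$. A planner with runtime $O(n^e)$ therefore implies
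$$\max(e,C)\ge s_k\,(b-1)\lfloor m/b\rfloor .$$
For (a), take $k=3$, $b=2$ and $\kappa=s_3/3$. For (b), choose $k$ and $b$ with $s_k(1-1/b)>1-\delta$. In both cases, the inequality fails for the stated exponent once $m$ is large. ∎

The gaps in this proof can be exponentially small in $n$. Next, we show that a lower bound persists at error $1/n$.

## 4 Approximate Planning: A Quasi-Polynomial Lower Bound

We first construct many parameter settings whose histogram distributions are well separated. Afterwards, we use rewards on these histograms to encode an exact cover problem.

### 4.1 Reading Counts from a Distribution

For an integer $D\ge2$, put
$$J=\lceil D\log D\rceil,\qquad \mathcal Y=[D]^w\times\{0,\dots,J-1\},\qquad q=|\mathcal Y|=D^wJ.$$
We call the elements of $\mathcal Y$ *slots*. Each slot will be assigned a vector in $[0,1]^w$, which gives the probabilities of the $w$ PRVs of one clique. An object that uses no slot is *idle* and makes all these PRVs false.

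A *load* $u\in\mathbb N^{\mathcal Y}$ with sum at most $n$ says how many objects use each slot. Let $P_u$ be the resulting distribution of the histogram of the clique.

**Lemma 6 (Separation).** For fixed $w$, one can compute in time polynomial in $D$ rational probability vectors for the slots and a rational $\Gamma$ with
$$2^{-O_w(J)}\le\Gamma\le 2^{-J}q^{-2}$$
such that the following holds. For every $n\ge q$, every $v\in\{0,1\}^{\mathcal Y}$ and every load $u\ne v$,
$$\|P_u-P_v\|_2^2\ge\Gamma.$$

*Proof Sketch.* The odds of slot $(x,\ell)$ are proportional to the grid point $x$, shifted by a tiny multiple of $2^\ell$. Close distributions have close moments of the odds up to degree $O_w(D)$. By interpolation, these moments determine, at each grid point, the number of objects and the sum of their shifts. Uniqueness of binary expansions then forces $u=v$. The full proof is in Appendix A.1. ∎

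Thus, an accuracy of $O_w(J)$ bits suffices to check $D^wJ$ separate counts.

A reward can measure the distance in Lemma 6. A *register* is a pair of cliques in which every local action uses the same slot, or is idle in both. Their next histograms $h,h'$ are independent with the same law $P_u$. For a target $v$, define
$$R_v(h,h')=P_v(h)+P_v(h')-\mathbf 1[h=h']-\|P_v\|_2^2\ \in[-2,2].$$
Then
$$\mathbb E\,R_v(h,h')=-\|P_u-P_v\|_2^2.\tag{2}$$

### 4.2 Encoding Satisfiability

One local action can use a slot in each of several registers. This lets it play the role of a set in an exact cover problem.

**Theorem 7.** Assume ETH. For every $w\ge1$ there is $\kappa_w>0$ such that, for every fixed $c\ge6$ and rational $\gamma\in(0,1)$, the problem of $1/n$-planning cannot be solved in time
$$N^{O(1)}\cdot n^{\kappa_w\,c\,(\log n/\log\log n)^w}.$$
This holds for memoryless models with $O(\log\log n)$ action PRVs.

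*Proof.* Take a 3-CNF formula with $\mu$ clauses, where $\mu$ is large.

*Step 1: Exact cover.* We build a universe with three parts. For a variable whose occurrences are indexed by $i\in\mathbb Z_k$, create elements $\alpha_i$, $\beta_i$ and $t_i$ in parts 1, 2 and 3, respectively. Add the sets

- $\{\alpha_i,\beta_i\}$, together with $t_i$ if occurrence $i$ is negated;
- $\{\alpha_{i+1},\beta_i\}$, together with $t_i$ if occurrence $i$ is not negated;
- $\{t_i\}$.

For each clause, create an element $y$ in part 1, and add the set $\{y,t\}$ for each element $t$ that belongs to one of its literals.

To cover all $\alpha_i$ and $\beta_i$ exactly once, one must take all sets of the first kind or all sets of the second kind. We read these choices as *true* and *false*. They cover exactly those $t_i$ whose literals are false. Hence an exact cover exists if and only if the formula is satisfiable.

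Each part has at most $4\mu$ elements. There are at most $12\mu$ sets, and each has at most one element in each part.

*Step 2: The model.* Put $r=\lfloor c/6\rfloor$ and choose the least $D$ with $rq\ge4\mu$. For large $\mu$, we have $rq\le8\mu$. Since $c\le11r$, it follows that $cq\le88\mu$.

Form $3r$ registers and leave any remaining cliques idle. Give each part $r$ registers, and map its elements injectively to their slots. The target $v$ of a register is the indicator vector of its occupied slots.

Create one local action for each set. It uses the slots of its elements and is idle in all other registers. Add local actions that are idle everywhere, at least one, until $m$ is a power of two. Let $R$ be the sum of the $3r$ register rewards, divided by $6r$. Finally, put
$$n=\left\lceil\frac{18r}{\gamma^2\Gamma}\right\rceil .$$
This exceeds both $q$ and the number of sets.

*Step 3: The gap.* A concurrent action selects a multiset of sets. The load of a slot is the number of times its element is covered. By (2) and Lemma 6,
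$$\bar R(a)=0\ \text{ if $a$ is an exact cover},\qquad \bar R(a)\le-\frac{\Gamma}{6r}\le-\frac{3}{\gamma^2n}\ \text{ otherwise}.$$
By (1), a value within $1/n$ of $V^*(s)$ decides the formula. Likewise, if the formula is satisfiable, every $1/n$-optimal action is an exact cover.

*Step 4: Runtime.* For large $\mu$, Lemma 6 gives $J\le\log n\le C_wJ$. Since $\log\log n\ge\log D$, we obtain
$$\log n\,\left(\frac{\log n}{\log\log n}\right)^w\le C'_w\,D^wJ=C_w'\,q.\tag{3}$$
The model has length $n^{O(c2^w)}=2^{o(\mu)}$ and can be written down in time $2^{o(\mu)}$. A planner with the stated runtime would decide the formula in time $2^{88\kappa_wC_w'\mu+o(\mu)}$. This contradicts ETH when $88\kappa_wC'_w<s'$.

Finally, $m=O(cq)=O(c\log^{w+1}n)$, so $O(\log\log n)$ action PRVs suffice. ∎

In particular, under ETH no planner runs in time polynomial in $N$ and $1/\varepsilon$, even for $c=6$ and $w=1$. For pruning that ignores the reward, no hypothesis is needed.

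**Corollary 8.** Fix $c\ge6$, $w\ge1$ and $\gamma\in(0,1)$. For infinitely many $n$, there are memoryless dynamics with $O(\log\log n)$ action PRVs such that any set of concurrent actions containing a $1/n$-optimal action for every reward has size at least $n^{\Omega_w(c(\log n/\log\log n)^w)}$.

*Proof.* For large $D$, choose $r$ and $n$ as above. Use one local action for each slot of each of the $3r$ registers, together with idle actions. Each of the $2^{3rq}$ choices of targets defines a reward. By (1), (2) and Lemma 6, a $1/n$-optimal action for this reward has loads equal to the targets. So the set has at least $2^{3rq}$ members, and (3) gives the claim. ∎

In the next section, we show that pruning of exactly this kind attains the bound for $w\ge2$.

## 5 Approximate Planning: A Planner Based on Pruning

We now consider all models of Definition 1. In each state, we retain only enough actions to approximate every possible distribution of the next state. We then solve Foreplan's linear program with the retained constraints.

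For $p\in[0,1]^w$ and $\tau\in\{0,1\}^w$, write
$$\pi_p(\tau)=\prod_{t=1}^wp_t^{\tau_t}(1-p_t)^{1-\tau_t}.$$
For an integer $L\ge2$, put $T=16L$ if $w=1$ and $T=\lceil2^{w+3}L^{3/2}\rceil$ if $w\ge2$. Further, put
$$\rho=\sqrt{2^{w+1}L/T}\le\tfrac12,\qquad K=\left\lceil\frac{L}{\log(1/\rho)}\right\rceil\le L,\qquad b=L+2wK+1.$$

**Definition 9 (Sketch).** Take a multiset of vectors $p\in[0,1]^w$, one per object. Round all coordinates down to multiples of $2^{-L}$. The *class* of a rounded vector $p$ is the $\sigma\in\{0,1\}^w$ with $\sigma_t=1$ exactly when $p_t>1/2$. For each class, the *sketch* stores:

1. for each $\tau\in\{0,1\}^w$, a list of the $T$ members with the largest $\pi_p(\tau)$, or all members if there are fewer, with ties broken lexicographically;
2. for each $\alpha\in\{0,\dots,K\}^w$, the sum of $\lfloor2^bp^\alpha\rfloor$ over all members.

The sketch after adding an object depends only on the previous sketch and the new vector.

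**Lemma 10.** Let $3n\le2^L$. If two multisets of $n$ vectors have the same sketch, their histogram distributions have $\ell_1$ distance at most $2^{w+3}(n+1)^{2^w+1}2^{-L}$.

*Proof Sketch.* We compare the Fourier transforms at each frequency. Either the listed objects make both transforms negligible, or every unlisted object contributes a factor within $\rho$ of a fixed phase. In the second case, the stored moments determine the logarithm of the product up to a small error. The full proof is in Appendix A.2. ∎

**Theorem 11.** Let $\varepsilon\in(0,1)$ and $\Lambda=\log\frac{4cn}{\varepsilon(1-\gamma)}$. For a unary rfMDP with any number of local actions, one can compute a policy that is $\varepsilon$-optimal in every state, together with its values, in time
$$N^{O(1)}\,2^{O_w(c\,\Lambda^{w+1}/(\log\Lambda)^w)}\quad\text{if }w\ge2,\qquad N^{O(1)}\,2^{O(c\,\Lambda^2)}\quad\text{if }w=1.$$

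*Proof.* Put $\delta=\varepsilon(1-\gamma)^2$ and
$$L=\left\lceil\log\big(c\,2^{w+3}(n+1)^{2^w+1}/\delta\big)\right\rceil=\Theta_w(\Lambda).$$
For one clique and at most $n$ objects, the lists of a sketch take $O_w(TL)$ bits and the sums take $O_w(K^wL)$ bits. For $w\ge2$, we have $K=O(L/\log L)$ and $TL=O_w(L^{5/2})$, so the total is $O_w(L^{w+1}/(\log L)^w)$ bits. For $w=1$, the total is $O(L^2)$ bits.

Fix a state $s$ and process its objects in a fixed order. After each object, retain one partial assignment of local actions for each attainable tuple of $c$ sketches. To process the next object, extend each retained assignment in all $m$ ways and discard duplicates of a tuple. By induction, every attainable tuple keeps a representative. The time is polynomial in $N$ and the number of tuples.

Given the state and the action, the next histograms and the next $e$ are independent. By Lemma 10, every action therefore has a retained action whose next-state distribution is within $\ell_1$ distance $\delta$.

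Let $\mathcal B'$ be the Bellman operator of the MDP restricted to the retained actions, and let $V'$ be its fixed point. Since $\|V^*\|_\infty\le1/(1-\gamma)$, we have $\|\mathcal B'V^*-V^*\|_\infty\le\delta/(1-\gamma)$. As $\mathcal B'$ is a $\gamma$-contraction,
$$\|V'-V^*\|_\infty\le\frac{\delta}{(1-\gamma)^2}=\varepsilon.$$
We compute the transition probabilities of the retained actions by convolution and solve the restricted MDP by linear programming. Its optimal policy has value $V'$ in the original MDP as well. ∎

Setting $\varepsilon=1/n$ and combining Theorems 7 and 11 gives the tight bound.

**Corollary 12.** Assume ETH, and fix $c\ge6$, $w\ge2$ and a rational $\gamma\in(0,1)$. Up to a factor polynomial in the input length, $1/n$-planning in unary rfMDPs with an unrestricted number of local actions has time complexity
$$n^{\Theta_w\left(c\,(\log n/\log\log n)^w\right)}.$$

## 6 Conclusion

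Counting makes the state space of a unary rfMDP polynomial, but it does not bound the number of relevant stochastic actions by the number of states. For rewards that are arbitrary functions of the counts, SETH implies that exact planning must pay nearly the full price of enumerating action histograms once $c$ is a large enough constant. At error $1/n$, the exponent becomes independent of the number of local actions. Under ETH, for $c\ge6$ and $w\ge2$, it is proportional to $c(\log n/\log\log n)^w$, so the two parameters of the relational cost graph determine it.

Three questions remain open. For $w=1$, our exponents differ by a factor $\log\log n$. Our approximate lower bound does not cover fewer than six cliques. Finally, both lower bounds use general functions of the counts, and models in which all dependence on the counts is by polynomials of low degree may admit faster planners.

## References

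[1] F. A. Marwitz, T. Braun, R. Möller, M. Gehrke. Lifted Forward Planning in Relational Factored Markov Decision Processes with Concurrent Actions. AAMAS 2026. arXiv:2505.22147.

[2] M. L. Littman. Probabilistic Propositional Planning: Representations and Complexity. AAAI 1997.

[3] C. Guestrin, D. Koller, R. Parr, S. Venkataraman. Efficient Solution Algorithms for Factored MDPs. JAIR 19, 2003.

[4] Mausam, D. S. Weld. Solving Concurrent Markov Decision Processes. AAAI 2004.

[5] N. N. Karabulut, T. Braun. The Curious Case of Exploding DecPOMDPs: Containing the Fire through Policy Counting. arXiv:2608.17749, 2026.

[6] H. Gimbert, C. Mascle, P. Totzke. Optimally Controlling a Random Population. arXiv:2411.15181, 2024.

[7] C. Daskalakis, C. Papadimitriou. Sparse Covers for Sums of Indicators. Probability Theory and Related Fields 162, 2015.

[8] I. Diakonikolas, D. M. Kane, A. Stewart. The Fourier Transform of Poisson Multinomial Distributions and Its Algorithmic Applications. STOC 2016.

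[9] C. Daskalakis, A. De, G. Kamath, C. Tzamos. A Size-Free CLT for Poisson Multinomials and Its Applications. STOC 2016.

[10] X. Chen, D. Durfee, A. Orfanou. On the Complexity of Nash Equilibria in Anonymous Games. STOC 2015.

[11] V. Gandikota, B. Ghazi, E. Grigorescu. NP-Hardness of Reed–Solomon Decoding, and the Prouhet–Tarry–Escott Problem. SIAM Journal on Computing 47, 2018.

[12] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing Closeness of Discrete Distributions. Journal of the ACM 60, 2013.

[13] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlström. On Problems as Hard as CNF-SAT. ACM Transactions on Algorithms 12, 2016.

[14] M. R. Garey, D. S. Johnson. Computers and Intractability. Freeman, 1979.

[15] R. Impagliazzo, R. Paturi. On the Complexity of k-SAT. JCSS 62, 2001.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which Problems Have Strongly Exponential Complexity? JCSS 63, 2001.

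## A Omitted Details

For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, also when terms above a fixed degree are discarded.

### A.1 Proof of the Separation Lemma

Put
$$K=2wD+1,\qquad H=(D+1)^K,\qquad W=q(D+3),\qquad \lambda=\frac1{4wq(D+1)},$$
$$\eta=\frac1{4W(D+2)H^24^J},\qquad \Delta_0=\frac{\eta\lambda^K}{32KH},\qquad \Gamma=\frac{\Delta_0^2}{4(q+1)^{2^w}}.$$
Then $\log(1/\Gamma)=O_w(D\log D)$ and $\Gamma\le2^{-J}q^{-2}$.

Let $\mathbf e_t$ be the $t$-th unit vector. For a slot $y=(x,\ell)$, define
$$\xi(y)=x+\eta2^\ell\mathbf e_1\in[1,D+1]^w,\qquad o(y)=\lambda\,\xi(y).$$
The slot makes PRV $t$ true with probability $o_t(y)/(1+o_t(y))$.

We suppose that $\Delta:=\|P_u-P_v\|_1\le\Delta_0$ and show that $u=v$. This proves the lemma. Indeed, $P_v$ is supported on at most $(q+1)^{2^w}$ histograms, so the Cauchy–Schwarz inequality gives
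$$\Delta=2\sum_h\big(P_v(h)-P_u(h)\big)_+\le2(q+1)^{2^{w-1}}\|P_u-P_v\|_2.$$

*Step 1: From distributions to moments.* For $\alpha\in\mathbb N^w$, let $h_\alpha$ be the histogram with $\alpha_t$ objects in bucket $\mathbf e_t$ for each $t$, and all other objects in the zero bucket. If $|\alpha|>n$, we give it probability zero. We compute modulo terms of total degree greater than $K$. Then
$$G_u(z):=\sum_{|\alpha|\le K}P_u(h_\alpha)z^\alpha=P_u(h_0)\prod_y\big(1+o(y)\cdot z\big)^{u_y}.$$
Put $F_u=G_u/P_u(h_0)-1$, and define $G_v$ and $F_v$ in the same way.

We have $\sum_yv_y\|o(y)\|_1\le1/4$. Hence $P_v(h_0)\ge e^{-1/4}>0.75$ and $\|F_v\|\le e^{1/4}-1<0.3$. Since $\Delta\le1/20$, we also have $P_u(h_0)\ge0.7$. Using $\|G_u\|\le1$, we get
$$\|F_u-F_v\|\le\frac{\Delta}{0.75}+\frac{\Delta}{0.7\cdot0.75}\le4\Delta\le0.2.$$
Thus both $F_u$ and $F_v$ have norm at most $1/2$, and $\|F_u^k-F_v^k\|\le k2^{1-k}\|F_u-F_v\|$. Summing the logarithmic series gives
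$$\|\ln(1+F_u)-\ln(1+F_v)\|\le8\Delta.$$
For $1\le|\alpha|\le K$, the coefficient of $z^\alpha$ in $\ln(1+F_u)$ is
$$\frac{(-1)^{|\alpha|-1}}{|\alpha|}\binom{|\alpha|}{\alpha}\lambda^{|\alpha|}\sum_yu_y\,\xi(y)^\alpha .$$
Therefore, every polynomial $f$ of degree at most $K$ with $f(0)=0$ and $\|f\|\le H$ satisfies
$$\Big|\sum_y(u_y-v_y)f(\xi(y))\Big|\le8K\lambda^{-K}H\Delta_0=\frac\eta4.\tag{4}$$
Taking $f(\xi)=\xi_1$ gives $\sum_yu_y\le q(D+1)+1$. Consequently,
$$\sum_y|u_y-v_y|\le W.\tag{5}$$

*Step 2: From moments to equations.* Fix $x\in[D]^w$ and define
$$f_x(\xi)=\prod_{t=1}^w\ \prod_{k\in\{0,\dots,D\}\setminus\{x_t\}}\frac{\xi_t-k}{x_t-k},\qquad g_x(\xi)=(\xi_1-x_1)f_x(\xi)^2.$$
Both polynomials vanish at $0$ and have degree at most $K$. We have $\|f_x\|\le(D+1)^{wD}$. It follows that $\|f_x\|\le H$, that $\|g_x\|\le H$, and that $|\partial_1f_x|\le H$ on $[0,D+1]^w$.

On the grid $[D]^w$, the polynomial $f_x$ is the indicator of $x$. Put $t_0=\eta2^J$, so that $Ht_0\le1$. For every slot $y=(x',\ell)$, the derivative bound gives
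$$\big|f_x(\xi(y))-\mathbf 1[x'=x]\big|\le Ht_0,$$
$$\big|g_x(\xi(y))-\eta2^\ell\,\mathbf 1[x'=x]\big|\le(D+2)H^2t_0^2 .$$
For the second bound, the error is at most $3Ht_0^2$ when $x'=x$, and at most $(D+1)H^2t_0^2$ otherwise.

By the choice of $\eta$, we have $WHt_0\le1/4$ and $W(D+2)H^2t_0^2=\eta/4$. Applying (4) and (5) to $f_x$ and $g_x$ yields
$$\Big|\sum_\ell(u_{x,\ell}-v_{x,\ell})\Big|\le\frac12,\qquad \Big|\sum_\ell(u_{x,\ell}-v_{x,\ell})2^\ell\Big|\le\frac12.$$
Both sums are integers, so both are zero.

*Step 3: Binary expansions.* At $x$, the vectors $u$ and $v$ describe multisets of powers of two with the same size and the same sum. The powers in $v$ are distinct. Repeatedly merging two equal powers in $u$ ends at the unique binary expansion of the sum, which is $v$. Each merge reduces the size, so no merge occurs. Hence $u$ and $v$ agree at every $x$. ∎

### A.2 Proof of the Sketch Lemma

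Here $K$, $T$, $\rho$ and $b$ are as in Section 5. Rounding changes each of the two histogram distributions by at most $2nw2^{-L}$ in $\ell_1$. From now on, all vectors are rounded.

Fix complex numbers $\omega_\tau$ of modulus one for $\tau\in\{0,1\}^w$, and put $\phi(p)=\sum_\tau\pi_p(\tau)\omega_\tau$. The Fourier transform of the histogram at $\omega$ is the product of $\phi(p)$ over all objects. We show that, within each class $\sigma$, the two products differ by at most $6n2^{-L}$.

Let $A_0$ be the smallest multiset that contains all lists of the class. It is the same for both multisets. Let $A_1$ and $A_1'$ be the respective remainders. They have the same sums of $\lfloor2^bp^\alpha\rfloor$, and in particular the same size. If they are empty, the products are equal.

Otherwise, all lists are full. Let $\mu_\tau$ be the smallest value of $\pi_p(\tau)$ on the list for $\tau$, and put
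$$d_\tau=|\omega_\tau-\omega_\sigma|^2,\qquad Q=\sum_\tau\mu_\tau d_\tau .$$

*Case 1: $Q>\rho^2$.* Every member of the class has $\pi_p(\sigma)\ge2^{-w}$. Therefore,
$$|\phi(p)|^2=1-\frac12\sum_{\tau,\tau'}\pi_p(\tau)\pi_p(\tau')|\omega_\tau-\omega_{\tau'}|^2\le1-2^{-w}\sum_\tau\pi_p(\tau)d_\tau .$$
Since $\sum_{p\in A_0}\pi_p(\tau)\ge T\mu_\tau$ for every $\tau$, we obtain
$$\prod_{p\in A_0}|\phi(p)|\le\exp(-2^{-w-1}TQ)\le e^{-L}.$$
Both products have modulus at most $e^{-L}$, which proves the claim in this case.

*Case 2: $Q\le\rho^2$.* Put $\zeta(p)=\phi(p)/\omega_\sigma-1$. A vector $p$ in either remainder has $\pi_p(\tau)\le\mu_\tau$ for all $\tau$. By Jensen's inequality,
$$|\zeta(p)|^2\le\sum_\tau\pi_p(\tau)d_\tau\le\rho^2.$$
Hence the polynomial $\psi=\sum_{k=1}^K(-1)^{k-1}\zeta^k/k$ satisfies
$$|\ln(1+\zeta(p))-\psi(p)|\le\rho^K\le2^{-L}$$
on both remainders.

The polynomial $\zeta$ has degree at most one in each coordinate, and $\|\zeta\|\le3^w+1\le4^w$. So $\psi$ has degree at most $K$ in each coordinate, and $\|\psi\|\le2\cdot4^{wK}=2^{b-L}$. For each $\alpha\in\{0,\dots,K\}^w$, the sums of $p^\alpha$ over $A_1$ and $A_1'$ differ by at most $n2^{-b}$. Thus the sums of $\psi$ differ by at most $n2^{-L}$, and the sums of $\ln(1+\zeta)$ differ by at most $3n2^{-L}\le1$.

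All products have modulus at most one, and $|e^z-1|\le2|z|$ for $|z|\le1$. The two products therefore differ by at most $6n2^{-L}$.

There are $2^w$ classes, so the Fourier transforms differ by at most $6\cdot2^wn2^{-L}$ everywhere. By Fourier inversion, the same bound holds for the probability of each of the at most $(n+1)^{2^w}$ histograms. Adding the rounding error, the $\ell_1$ distance is at most
$$\big(6\cdot2^w(n+1)^{2^w}+4w\big)\,n2^{-L}\le2^{w+3}(n+1)^{2^w+1}2^{-L}.\qquad∎$$
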